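# HYBRID CREDIT ASSIGNMENT WITHOUT DECOUPLING OR ORACLES: A MINIMAX MIXING THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hybrid policy gradient mixes unbiased temporal credit with learned causal credit, which may be biased. The main theorem behind Hybrid Delay-aware Credit Assignment (HDCA) identifies the best mixing weights, but it assumes that errors decouple across source–delay pairs, and its formula involves the true hindsight posterior. We remove both requirements. From a batch of $n$ trajectories, one convex program produces a hybrid whose mean squared error is at most

$$\inf_\alpha\big\{\text{variance}(\alpha)+(1+\epsilon)\,\text{bias}^2(\alpha)\big\}+(4+\epsilon^{-1/2})\,\Lambda_k/n .$$

The infimum runs over any $k$-dimensional convex family of mixing rules that includes REINFORCE, each applied to the whole batch. The quantity $\Lambda_k$ is the sum of the $k$ largest eigenvalues of the REINFORCE covariance. The hindsight model is arbitrary, and only a second moment is assumed. Hold-out aggregation gives order $1/\epsilon$ in place of $\epsilon^{-1/2}$. We prove that order $\Lambda_k/n$ is necessary for every covariance, and that order $\epsilon^{-1/2}$ is necessary at every fixed batch size.

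## 1 INTRODUCTION

REINFORCE (Williams, 1992) credits an action with all later rewards, which gives an unbiased but noisy gradient. Hindsight methods (Harutyunyan et al., 2019; Meulemans et al., 2023) reduce the noise by learning which actions make an outcome more likely, and the errors of the learned model become gradient bias. HDCA (Anonymous, 2027) interpolates between the two, with one weight for each source time $t$ and delay $z$. Its Theorem 3.1.1 states that the mean squared error (MSE) is minimized by

$$\alpha^\star_{t,z}=\frac{V_\varepsilon^{(t,z)}}{V_\varepsilon^{(t,z)}+V_\Delta^{(t,z)}}.\tag{1}$$

Here $V_\varepsilon$ and $V_\Delta$ are the mean squared distances from the exact causal term to the temporal term and to the learned causal term, respectively. Two problems limit this result.

**(P1) Pairs interact.** The proof of (1) assumes that the errors of different pairs are orthogonal to one another and to the centered exact causal gradient (Assumption E.5.3 of that paper). Pairs share actions and rewards, so this can fail. In Section 4, rule (1) has positive error although other weights have none.

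**(P2) The optimum is unobservable.** Both quantities in (1) depend on the true hindsight posterior. HDCA substitutes ensemble statistics, with no guarantee that the resulting MSE is near the optimum. The substitute also gives the causal term a weight of at least $1/3$, however inaccurate the ensemble is (Proposition E.5.6 there).

A general remedy is to choose the weights on held-out trajectories (Nemirovski, 2000; Rigollet & Tsybakov, 2007). The candidates then see less data, and coming within a factor $1+\epsilon$ of their full-batch MSE costs a remainder of order $1/\epsilon$. The sharper results we know of need additional structure, such as known affine estimators under sub-Gaussian noise (Bellec, 2018; Peng, 2026) or independent data sources (Blanchard et al., 2024; Jing et al., 2026). Hindsight gradients have neither. Appendix A gives the comparison.

We propose *cross-checked mixing*. Each half of the batch receives its own weights and is checked against the REINFORCE gradient of the other half. The two weight vectors are optimized jointly, for the accuracy of the full-batch average.

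**Contributions.** We prove an oracle inequality for this estimator that solves P1 and P2 and improves the hold-out order $1/\epsilon$ to $\epsilon^{-1/2}$ (Section 3.1). The proof rests on an exact description of the optimal mixing without decoupling (Section 3.2). We then prove lower bounds against all estimators, which determine the minimax excess error up to constants at each fixed batch size (Section 3.3).

## 2 BACKGROUND AND NOTATION

Consider an MDP with horizon $T$, finitely many actions, and a policy $\pi_\theta$ with $\theta\in\mathbb R^d$. Let $g$ be the gradient of the expected return and $\ell_t:=\nabla_\theta\log\pi_\theta(A_t\mid S_t)$. The REINFORCE estimator is $G_R:=\sum_t\ell_t\sum_{j\ge t}R_j$.

Let $\mathcal I_T$ be the set of the $N_T=T(T-1)/2$ pairs $(t,z)$ with $t\ge0$, $z\ge1$ and $t+z<T$. Given a hindsight model $\widehat h$ and outcomes $U_j$, the temporal and learned causal terms of a pair are

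$$G_R^{(t,z)}:=R_{t+z}\,\ell_t,\qquad \widehat G_{CD}^{(t,z)}:=R_{t+z}\sum_a\widehat h_{t,z}(a\mid S_t,U_{t+z})\,\nabla_\theta\log\pi_\theta(a\mid S_t).$$

A *mixing rule* $\alpha$ is a measurable map from trajectories to $[0,1]^{\mathcal I_T}$. Its hybrid is

$$G_\alpha:=G_R+\sum_{(t,z)\in\mathcal I_T}\alpha_{t,z}\big(\widehat G_{CD}^{(t,z)}-G_R^{(t,z)}\big).$$

Write $b(\alpha):=\mathbb EG_\alpha-g$ and $v(\alpha):=\operatorname{tr}\operatorname{Cov}(G_\alpha)$. The average of $G_\alpha$ over $n$ trajectories has error

$$\mathrm{MSE}_n(\alpha)=v(\alpha)/n+\|b(\alpha)\|^2 .$$

A *$k$-dimensional family* is a set of mixing rules $\mathcal W=\{\sum_{j=1}^k\beta_j\varphi_j:\beta\in\Theta\}$. The $\varphi_j$ are fixed measurable maps from trajectories to $\mathbb R^{\mathcal I_T}$, and $\Theta\subset\mathbb R^k$ is compact, convex, and contains $0$. Two examples are:

- all deterministic per-pair weights, as in the HDCA theorem, with $k=N_T$;
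- the convex hull of REINFORCE, the purely causal rule, and HDCA's input-dependent ensemble rule, with $k=2$.

Let $\mathrm{MSE}_n^\star:=\inf_{\alpha\in\mathcal W}\mathrm{MSE}_n(\alpha)$ and $\Sigma:=\operatorname{Cov}(G_R)$. Let $\Lambda_r$ be the sum of the $\min(r,d)$ largest eigenvalues of $\Sigma$.

**Standing assumption.** The hindsight model and the family are fixed before the batch is drawn. The $n$ trajectories are i.i.d., $\mathbb EG_R=g$, and $\mathbb E\|G_R\|^2<\infty$.

## 3 METHOD

Section 3.1 defines the estimator and states its guarantee. Section 3.2 describes the oracle it tracks, and Section 3.3 shows that the gap to that oracle is unavoidable.

### 3.1 CROSS-CHECKED MIXING

Let $n$ be even and split the batch into equal halves $i=1,2$. Write $i':=3-i$. Let $Y_i$ be the average of $G_R$ over half $i$. The average hybrid of that half is $Y_i+D_i\beta$ for an observed $d\times k$ matrix $D_i$. The gradients available from half $i$ therefore form the convex set

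$$\mathcal K_i:=\{Y_i+D_i\beta:\beta\in\Theta\}.$$

Fix $\kappa\in(0,1)$. Let $(\widehat x_1,\widehat x_2)$ minimize

$$Q_\kappa(x_1,x_2):=\Big\|\frac{x_1+x_2}2\Big\|^2-\sum_{i}\langle Y_{i'},x_i\rangle+\frac\kappa2\sum_{i}\|x_i-Y_{i'}\|^2\tag{2}$$

over $\mathcal K_1\times\mathcal K_2$, and set $\widehat G_X:=(\widehat x_1+\widehat x_2)/2$.

The first two terms of (2) estimate the squared error of the average, up to a constant. The last term discourages large opposite corrections in the two halves. For the two example families, (2) is a quadratic program in $2k$ variables.

**Theorem 3.1.1 (Data-driven mixing without decoupling).** *Suppose $\operatorname{rank}D_1\le r$ almost surely, which always holds with $r=k$. For every hindsight model and every $\kappa\in(0,1)$,*

$$\mathbb E\|\widehat G_X-g\|^2\le\inf_{\alpha\in\mathcal W}\left\{\frac{v(\alpha)}n+\frac{\|b(\alpha)\|^2}{1-\kappa^2}\right\}+\frac{(1+\kappa)^2}{\kappa}\,\frac{\Lambda_r}n.\tag{3}$$

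*The proof is in Appendix B.3.*

Setting $\kappa^2=\epsilon/(1+\epsilon)$ gives the bound in the abstract. The fixed choice $\kappa=1/3$ needs no knowledge of the environment and gives

$$\mathbb E\|\widehat G_X-g\|^2\le\inf_{\alpha\in\mathcal W}\Big\{\frac{v(\alpha)}n+\frac98\|b(\alpha)\|^2\Big\}+\frac{16}3\,\frac{\Lambda_r}n.\tag{4}$$

Although the batch is split, the variance term is that of the full batch, with constant one. Taking $\alpha=0$ shows that the error is $O(1/n)$ even when the hindsight model is badly wrong.

For $r=k$, the remainder does not depend on the hindsight model. It is small compared with REINFORCE's error $\operatorname{tr}\Sigma/n$ when the gradient noise is spread over many more than $k$ directions. For example, a tabular softmax policy with $\sum_t|R_t|\le1$ has $\Lambda_k\le2k\max_sd^\pi(s)$, where $d^\pi(s)$ is the expected number of visits to $s$ (Proposition B.4.1).

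### 3.2 THE OPTIMAL MIXING WITHOUT DECOUPLING

Consider a block of trajectories with available set $\mathcal K=Y+D\Theta$. A *selection* is a square-integrable function $x$ of the block with $x\in\mathcal K$. It may use the unknown law of the MDP. With $b_x:=\mathbb Ex-g$, the average of $m$ independent copies of $x$ has MSE

$$\mathcal R_m(x):=\tfrac1m\,\mathbb E\|x-g\|^2+\tfrac{m-1}m\,\|b_x\|^2 .$$

**Proposition 3.2.1 (Projection form of the oracle).** *For every $m\ge1$ there is $b^\circ\in\mathbb R^d$ such that*

$$x^\circ:=\operatorname{Proj}_{\mathcal K}\big(g-(m-1)b^\circ\big)$$

*is a selection with bias $b^\circ$. Every selection $x$ satisfies*

$$\mathcal R_m(x)\ge\mathcal R_m(x^\circ)+\|b_x-b^\circ\|^2.\tag{5}$$

*The proof is in Appendix B.1.*

Take single trajectories as blocks, $m=n$, and $\Theta=[0,1]^{\mathcal I_T}$. The proposition then gives the MSE-optimal rule among all trajectory-dependent rules, for every $n\ge1$ and with no orthogonality assumption. Each trajectory aims at a common point, displaced from $g$ to offset the bias of the others.

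The case $m=2$ explains (3). The penalty in (2) pulls each half toward a noisy copy of $g$, whereas the oracle aims at $g-b^\circ$. This mismatch creates an error that is linear in the *average* of the two halves. The first term of (2) has unit curvature in that average, so the mismatch costs only $\kappa^2\|b^\circ\|^2$. Meanwhile, the penalty supplies curvature of order $\kappa$ against the noise.

### 3.3 THE PRICE OF LEARNING THE WEIGHTS

An *instance* consists of an MDP, a policy, a hindsight model, and a $k$-dimensional family, in any dimension $d$. An *estimator* $\widehat g$ is any function of the batch, possibly randomized. It may know the policy, the hindsight model, and the family, and it need not be a hybrid. Put

$$c_n:=2^{-13}\,n^{-2/3}\,n!/n^n .$$

**Theorem 3.3.1 (Lower bounds).** *Let $n,k\ge2$, and let $\widehat g$ be any estimator.*

*(a) For every covariance matrix $\Sigma$, the supremum of $\mathbb E\|\widehat g-g\|^2$ over instances with this covariance and with $\mathrm{MSE}^\star_n=0$ is at least $\Lambda_{k-1}/n\ge\Lambda_k/(2n)$.*

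*(b) For every $\epsilon\in(0,1]$,*

$$\sup_{\text{instances with }\Sigma\ne0}\ \frac{\mathbb E\|\widehat g-g\|^2-(1+\epsilon)\,\mathrm{MSE}_n^\star}{\Lambda_k/n}\ \ge\ \frac{c_n^{3/2}}{2\sqrt\epsilon}.$$

*The proof is in Appendices C.2 and C.4.*

By (a), the remainder in (4) with $r=k$ is optimal within an absolute constant, for every batch size and spectrum. By (b), the power $\epsilon^{-1/2}$ cannot be lowered. In particular, no estimator achieves $\mathrm{MSE}_n^\star+C\Lambda_k/n$ on all instances, even if $C$ may depend on $n$ and $k$.

Together, the two theorems determine the minimax excess error relative to REINFORCE.

**Corollary 3.3.2 (Two-thirds law).** *Let $n$ be even, $k\ge2$, and $\rho\in(0,1]$. Over instances with $0<\Lambda_k\le\rho\operatorname{tr}\Sigma$,*

$$\frac{c_n}2\,\rho^{2/3}\ \le\ \inf_{\widehat g}\ \sup\ \frac{\mathbb E\|\widehat g-g\|^2-\mathrm{MSE}^\star_n}{\operatorname{tr}\Sigma/n}\ \le\ 5\rho^{2/3}.$$

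*The upper bound holds for $\widehat G_X$ with $\kappa=\rho^{1/3}/2$. The proof is in Appendix C.4.*

The hold-out bound gives order $\rho^{1/2}+1/n$ for the same quantity. It does not tend to zero at a fixed batch size.

## 4 A DIAGNOSTIC TASK

The following task isolates P1 and can be solved exactly.

A context $s$ is uniform on $\{1,\dots,d\}$, with $d\ge2$. The first action $A\in\{\pm1\}$ has probability proportional to $e^{A\theta_s}$, and we evaluate at $\theta=0$. Later action probabilities do not depend on $\theta$. The rewards are always $(R_0,\dots,R_4)=(0,1,1,1,-1)$. Hence $g=0$, $G_R=2Ae_s$, and $\Sigma=4I/d$.

At delays $1,\dots,4$, let the hindsight model assign to $A$ the means $\frac12,-\frac12,\frac12,-\frac12$. The learned causal terms are then $\frac12e_s,-\frac12e_s,\frac12e_s,\frac12e_s$, while the exact causal terms vanish. All four pairs have $V_\varepsilon=1$ and $V_\Delta=1/4$, and all other pairs contribute zero.

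Rule (1), or any other common function of $(V_\varepsilon,V_\Delta,n)$, therefore gives these four pairs the same weight $\alpha$. Its hybrid is $(2(1-\alpha)A+\alpha)e_s$, so

$$\mathrm{MSE}_n(\alpha)\ge\frac{4(1-\alpha)^2+\alpha^2}n\ge\frac4{5n}.$$

In contrast, the weights $(1,1,0,0)$ give $G_\alpha\equiv0=g$.

For the family of all deterministic weights, the columns of $D_i$ lie in the span of the half-batch averages of $e_s$ and $Ae_s$. Applying (4) with $r=2$ gives

$$\mathbb E\|\widehat G_X-g\|^2\le\frac{128}{3dn}.$$

The data-driven estimator thus beats REINFORCE, the causal estimator, and the oracle rule (1) by a factor of at least $3d/160$, which is unbounded in $d$.

## 5 CONCLUSION

Mixing weights can be learned from the batch on which they are used, without decoupling assumptions or access to the true hindsight posterior. Approaching the best rule within a factor $1+\epsilon$ costs order $\epsilon^{-1/2}\Lambda_k/n$, and this order is optimal at each fixed batch size.

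The results have three limits. First, if $\Lambda_k$ is comparable to $\operatorname{tr}\Sigma$, then (4) with $r=k$ guarantees only a constant multiple of REINFORCE's error, which favors small families. Second, $c_n$ decays exponentially in $n$, so a better dependence on $\epsilon$ remains possible when $n$ grows as $\epsilon$ shrinks. Third, the results concern gradient estimation, and we have not run training experiments.

## A RELATED WORK

The per-pair hybrid and the question of its optimal weights come from HDCA (Anonymous, 2027). Earlier, Gu et al. (2017) interpolated between likelihood-ratio and critic gradients and bounded the resulting bias. In off-policy evaluation, MAGIC (Thomas & Brunskill, 2016) and OPERA (Nie et al., 2024) choose weights by minimizing an estimated MSE. Lavancier & Rochet (2014) analyze this plug-in approach in general. Their Corollary 3.2 has leading constant $1+\epsilon$ and a remainder of order $1/\epsilon$ that depends on the accuracy of the estimated MSE matrix. Theorem 3.1.1 needs no such estimate. Combining unbiased and biased estimates is also studied in causal inference (Chen et al., 2021; Oberst et al., 2022; Yang et al., 2025).

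The closest method that works under our standing assumption is hold-out aggregation (Nemirovski, 2000; Rigollet & Tsybakov, 2007). In our notation, it projects the REINFORCE average $g+\xi$ of $m$ trajectories onto the set $\mathcal K$ built from the other $n-m$. The projection $\widehat x$ satisfies $\|\widehat x-g\|^2\le\|x-g\|^2+2\langle\xi,\widehat x-x\rangle-\|\widehat x-x\|^2$ for all $x\in\mathcal K$. This yields the bound

$$\inf_\alpha\big\{v(\alpha)/(n-m)+\|b(\alpha)\|^2\big\}+\Lambda_k/m .$$

Averaging over splits preserves it by Jensen's inequality. With $n/(n-m)=1+\epsilon$, the remainder is $(1+1/\epsilon)\Lambda_k/n$. Theorem 3.1.1 moves the factor $1+\epsilon$ from the variance to the squared bias and reduces the order of the remainder to $\epsilon^{-1/2}$.

Leading constant one is attainable in more structured models. For affine estimators, see Dalalyan & Salmon (2012) and Bellec (2018). Peng (2026) obtains the minimax rate of convex aggregation for known affine maps of bounded norm under i.i.d. sub-Gaussian noise. Jing et al. (2026) obtain an operator-norm remainder for two independent Gaussian samples. Blanchard et al. (2024) approach oracle risks as the effective dimension grows, for independent samples under Gaussian, boundedness, or fourth-moment assumptions. We do not improve these results within their own models. Our setting allows arbitrary, unknown dependence between the temporal and causal terms, and Theorem 3.3.1(b) shows that this changes what is achievable.

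We borrow several techniques. Combining the loss of an average with the average of the losses is the idea of Q-aggregation (Dai et al., 2012). Exchanging the roles of two halves is cross-fitting (Chernozhukov et al., 2018). The lower bounds use the van Trees inequality and Assouad's blockwise two-point method (Tsybakov, 2009). To our knowledge, the joint program (2), its analysis through Proposition 3.2.1, and the construction in Appendix C.3 are new.

## B CROSS-CHECKED HYBRID ESTIMATOR

Rules for which $G_\alpha$ is not square-integrable contribute $+\infty$ to every infimum. The projections below and the minimizer of the strictly convex function (2) are unique. Since $\Theta$ is compact, they depend continuously on $(Y_i,D_i)$, and so they are measurable.

### B.1 The oracle

*Proof of Proposition 3.2.1.* Since $Y\in\mathcal K$, we have $\|c-\operatorname{Proj}_{\mathcal K}c\|\le\|c-Y\|$. Thus $\operatorname{Proj}_{\mathcal K}c$ is square-integrable for each fixed $c$.

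For a closed convex set, $I-\operatorname{Proj}_{\mathcal K}$ is 1-Lipschitz. Hence

$$c\longmapsto g+\tfrac{m-1}m\,\mathbb E[c-\operatorname{Proj}_{\mathcal K}c]$$

is a contraction of $\mathbb R^d$. Let $c$ be its fixed point, and set $x^\circ=\operatorname{Proj}_{\mathcal K}c$ and $b^\circ=\mathbb Ex^\circ-g$. The fixed-point equation rearranges to $c=g-(m-1)b^\circ$. The variational inequality for the projection is

$$\langle x^\circ-g+(m-1)b^\circ,\ x-x^\circ\rangle\ge0\qquad\text{for all }x\in\mathcal K.\tag{6}$$

For a selection $x$, put $\delta=x-x^\circ$. Expanding the squares gives

$$\mathcal R_m(x)-\mathcal R_m(x^\circ)=\tfrac2m\,\mathbb E\langle x^\circ-g+(m-1)b^\circ,\delta\rangle+\tfrac1m\,\mathbb E\|\delta\|^2+\tfrac{m-1}m\,\|\mathbb E\delta\|^2 .$$

The first term is nonnegative by (6). By Jensen's inequality, the other two sum to at least $\|\mathbb E\delta\|^2=\|b_x-b^\circ\|^2$. □

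### B.2 Pathwise comparison with the oracle

Take $b^\circ$ from Proposition 3.2.1, with $m=2$ and a half-batch as the block. Define

$$x_i^\circ:=\operatorname{Proj}_{\mathcal K_i}(g-b^\circ),\qquad \xi_i:=Y_i-g .$$

Let $P_i$ be the orthogonal projector onto the range of $D_i$. A bar denotes the average over $i=1,2$.

**Lemma B.2.1.** *On every batch,*

$$\|\widehat G_X-g\|^2\le\|\bar x^\circ-g\|^2+\kappa^2\|b^\circ\|^2+\frac{(1+\kappa)^2}{4\kappa}\sum_i\|P_i\xi_{i'}\|^2 .$$

*Proof.* Substitute $Y_i=g+\xi_i$ in (2). Up to a term that does not depend on $(x_1,x_2)$,

$$Q_\kappa(x_1,x_2)=\|\bar x-g\|^2+\frac\kappa2\sum_i\|x_i-g\|^2-(1+\kappa)\sum_i\langle\xi_{i'},x_i\rangle.\tag{7}$$

Put $\delta_i:=\widehat x_i-x_i^\circ$. The point $\widehat x$ minimizes a quadratic over a convex set containing $x^\circ$. Its first-order condition gives

$$Q_\kappa(x^\circ)\ge Q_\kappa(\widehat x)+\|\bar\delta\|^2+\frac\kappa2\sum_i\|\delta_i\|^2.\tag{8}$$

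By (6) with $m=2$,

$$\|\widehat x_i-g\|^2-\|x_i^\circ-g\|^2=\|\delta_i\|^2+2\langle x_i^\circ-g,\delta_i\rangle\ge\|\delta_i\|^2-2\langle b^\circ,\delta_i\rangle.\tag{9}$$

Inserting (7) and (9) into (8), we obtain

$$\|\widehat G_X-g\|^2-\|\bar x^\circ-g\|^2\le\Big[2\kappa\langle b^\circ,\bar\delta\rangle-\|\bar\delta\|^2\Big]+\sum_i\Big[(1+\kappa)\langle\xi_{i'},\delta_i\rangle-\kappa\|\delta_i\|^2\Big].$$

The first bracket is at most $\kappa^2\|b^\circ\|^2$. Since $\delta_i$ lies in the range of $D_i$, we have $\langle\xi_{i'},\delta_i\rangle=\langle P_i\xi_{i'},\delta_i\rangle$. Completing the square bounds the $i$th remaining bracket by $(1+\kappa)^2\|P_i\xi_{i'}\|^2/(4\kappa)$. □

### B.3 The oracle inequality

*Proof of Theorem 3.1.1.* The vector $\xi_{i'}$ is centered, has covariance $2\Sigma/n$, and is independent of $P_i$. A projector $P$ of rank at most $r$ satisfies $\operatorname{tr}(P\Sigma)\le\Lambda_r$. Therefore

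$$\mathbb E\|P_i\xi_{i'}\|^2=\tfrac2n\,\mathbb E\operatorname{tr}(P_i\Sigma)\le2\Lambda_r/n .$$

The vectors $x_1^\circ,x_2^\circ$ are i.i.d., so Lemma B.2.1 gives

$$\mathbb E\|\widehat G_X-g\|^2\le\mathcal R_2(x_1^\circ)+\kappa^2\|b^\circ\|^2+\frac{(1+\kappa)^2}\kappa\,\frac{\Lambda_r}n.\tag{10}$$

Fix $\alpha\in\mathcal W$ with $G_\alpha$ square-integrable, and write $b=b(\alpha)$. The half-batch average of $G_\alpha$ is a selection with bias $b$ and with $\mathcal R_2=\mathrm{MSE}_n(\alpha)$. By (5),

$$\mathcal R_2(x_1^\circ)\le v(\alpha)/n+\|b\|^2-\|b^\circ-b\|^2 .$$

Convexity of the squared norm gives

$$\|b^\circ\|^2\le\frac{\|b^\circ-b\|^2}{\kappa^2}+\frac{\|b\|^2}{1-\kappa^2}.$$

Substituting both bounds into (10) proves (3). □

**Remark B.3.1 (Two extensions).** Giving each trajectory its own weight vector in $[0,1]^{\mathcal I_T}$ also produces sets of the form $Y_i+D_i\Theta$. The same proof then yields (3) with the infimum over *all* mixing rules and $r=nN_T/2$. In addition, $G_R$ may be replaced by any square-integrable unbiased single-trajectory estimator, such as REINFORCE with a baseline fixed in advance.

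### B.4 Size of the remainder

**Proposition B.4.1.** *Suppose $\sum_t|R_t|\le1$ and $F:=\mathbb E\sum_t\ell_t\ell_t^\top$ is finite. Then $\Sigma\preceq4F$. For a tabular softmax policy, $\Lambda_k\le2k\max_sd^\pi(s)$.*

*Proof.* For $u\in\mathbb R^d$, the process $M_j=\sum_{t\le j}\langle u,\ell_t\rangle$ is a martingale. We have $|\langle u,G_R\rangle|=|\sum_jR_jM_j|\le\max_j|M_j|$. Doob's $L^2$ inequality gives

$$u^\top\Sigma u\le4\,\mathbb EM_{T-1}^2=4u^\top Fu .$$

In the tabular case, $F$ is block diagonal with blocks $d^\pi(s)(\operatorname{diag}\pi_s-\pi_s\pi_s^\top)$, where $\pi_s=\pi_\theta(\cdot\mid s)$. The matrix in parentheses has absolute row sums $2\pi_s(a)(1-\pi_s(a))\le1/2$. Every eigenvalue of $\Sigma$ is thus at most $2\max_sd^\pi(s)$. □

## C LOWER BOUNDS

### C.1 Realizing an arbitrary law in an MDP

**Lemma C.1.1.** *Let $k\le L^2$ and $T=3L+1$. There are fixed dynamics, rewards in $[-1,1]$, a policy, a hindsight model with $U=R$, and a family of deterministic weights indexed by $\beta\in[0,1]^k$ with the following property. The initial state is a tuple $(y,q_1,\dots,q_k)\in(\mathbb R^d)^{k+1}$ with an arbitrary square-integrable law, and*

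$$G_R=y,\qquad g=\mathbb Ey,\qquad G_{\alpha(\beta)}=y+\sum_j\beta_jq_j .$$

*A trajectory is a function of its initial state and of independent fair coins.*

*Proof.* Pad the $q_j$ with zeros and relabel them $q_{t,l}$ for $1\le t,l\le L$. The state holds the initial tuple and the time. Actions are $a\in\{\pm1\}^L$, and $\pi_\theta(a\mid s)\propto\exp\langle\theta,\psi_t(a)\rangle$, where

$$\psi_0(a)=a_1y,\qquad\psi_t(a)=\sum_la_lq_{t,l}\quad(1\le t\le L),\qquad\psi_t=0\quad(t>L).$$

At $\theta=0$, the actions are uniform and $\ell_t=\psi_t(A_t)$.

Let $R_0$ be the first coordinate of $A_0$, and let $R_1=\dots=R_L=0$. For $1\le l\le L$, set $R_{L+2l-1}=1$ and $R_{L+2l}=-1$. These later rewards sum to zero, so $G_R=y$. The expected return is $\mathbb E\tanh\langle\theta,y\rangle$, whose gradient at $0$ is $\mathbb Ey$.

For each $(t,l)$, consider the two pairs with source $t$ and outcome times $L+2l-1$ and $L+2l$. On these pairs set

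$$\widehat h(a\mid s,u)=2^{-L}(1+ua_l/2),\qquad u=\pm1.$$

Each learned causal term equals $u\cdot(u/2)\,q_{t,l}=q_{t,l}/2$, and the two temporal terms cancel. A common weight $\beta_{t,l}$ on these two pairs therefore adds $\beta_{t,l}q_{t,l}$ to the hybrid. On all remaining pairs, use weight zero and a uniform $\widehat h$. □

It now suffices to prove lower bounds for estimating $\mathbb Ey$ from $n$ draws of $(y,q_1,\dots,q_k)$. Independent randomization cannot help under squared loss, by Jensen's inequality. The instances below have continuous states and square-integrable but unbounded scores.

For $k=L^2$ we have $N_T\le6k$, so $\Lambda_{N_T}\le6\Lambda_k$. Enlarging the family can only decrease $\mathrm{MSE}_n^\star$. At these horizons, the bounds of Theorem 3.3.1 in terms of $\Lambda_k$ therefore also hold for HDCA's full family of deterministic weights, with a loss of a factor $6$.

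### C.2 The spectral term is necessary

We use the following case of the van Trees inequality (Gill & Levit, 1995). Suppose $X\mid\gamma\sim N(\gamma,s^2)$, and $\gamma$ has density proportional to $\sin^2(\pi\gamma/M)$ on $[0,M]$. Then every estimator of $\gamma$ has Bayes squared error at least $(s^{-2}+4\pi^2/M^2)^{-1}$.

*Proof of Theorem 3.3.1(a).* Let $u_j$, for $j\le\min(k-1,\operatorname{rank}\Sigma)$, be leading orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_j$. Take

$$y\sim N(g,\Sigma),\qquad g=\sum_j\gamma_ju_j,\qquad q_1=-y,\qquad q_{j+1}=Mu_j,$$

with $\gamma_j\in[0,M]$ and all remaining $q$'s zero. The weights $\beta_1=1$ and $\beta_{j+1}=\gamma_j/M$ give $G_\alpha\equiv g$. Hence $\mathrm{MSE}_n^\star=0$.

Give the $\gamma_j$ independent priors as above. In the eigenbasis the problem separates into Gaussian location problems, with sufficient statistics of variance $\lambda_j/n$. The Bayes risk is at least $\sum_j(n/\lambda_j+4\pi^2/M^2)^{-1}$. This tends to $\Lambda_{k-1}/n$ as $M\to\infty$. □

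### C.3 Noise that cancels within the batch

The next construction adds a large noise component to the causal terms. On some batches this component sums to zero, so a small change of weights matters to the average. On the same batches, it masks the differences between trajectories that would reveal the correct change.

**Lemma C.3.1.** *Let $n,k\ge2$ and $p\ge1$ be integers, and let $d=p(k-1)$. There is a prior on instances, all with $\Sigma=(n/2)I_d$, and a rule $\alpha^\dagger\in\mathcal W$ for each instance, such that*

$$\mathbb E\,\mathrm{MSE}_n(\alpha^\dagger)\le d/4,\qquad \mathbb E\|\widehat g-g\|^2\ge\mathbb E\,\mathrm{MSE}_n(\alpha^\dagger)+(k-1)\,c_n\,p^{1/3}$$

*for every estimator $\widehat g$. Here the expectations include the prior.*

*Proof.* **Step 1: two nearly indistinguishable covariances.** Put $\eta=(np)^{-1/6}\le1$. For $\sigma=\pm1$, define

$$\Gamma_\sigma=\begin{pmatrix}\frac12&\frac18&-\frac{\sigma\eta^2}{64}\\[2pt]\frac18&\frac12&-\frac\sigma8\\[2pt]-\frac{\sigma\eta^2}{64}&-\frac\sigma8&\frac12\end{pmatrix},\qquad w_\sigma=\begin{pmatrix}0\\ \sigma\eta/8\\ 1/\eta\end{pmatrix},\qquad a_\sigma=(I-\Gamma_\sigma)e_1=\begin{pmatrix}1/2\\-1/8\\ \sigma\eta^2/64\end{pmatrix}.$$

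By Gershgorin's theorem, the eigenvalues of $\Gamma_\sigma$ lie in $[\frac14,\frac34]$. Direct calculation gives $a_\sigma^\top w_\sigma=0$.

Let $C_\sigma=\Gamma_\sigma+w_\sigma w_\sigma^\top$. Multiplying the third coordinate by $\eta$ turns this covariance into

$$\widetilde C_\sigma=\begin{pmatrix}\frac12&\frac18&-\frac{\sigma\eta^3}{64}\\[2pt]\frac18&\frac12+\frac{\eta^2}{64}&0\\[2pt]-\frac{\sigma\eta^3}{64}&0&1+\frac{\eta^2}2\end{pmatrix}\succeq\tfrac14I .$$

The difference $\Delta=\widetilde C_+-\widetilde C_-$ has $\|\Delta\|_F^2=\eta^6/512$. Kullback–Leibler divergence is invariant under this rescaling and is bounded by its symmetrization. Hence

$$\mathrm{KL}\big(N(0,C_+)\,\|\,N(0,C_-)\big)\le\tfrac12\operatorname{tr}\big(\widetilde C_-^{-1}\Delta\widetilde C_+^{-1}\Delta\big)\le8\|\Delta\|_F^2=\eta^6/64.\tag{11}$$

**Step 2: the instances.** Divide the $d$ coordinates into $k-1$ groups of size $p$. Draw an independent uniform sign $\sigma_l$ for each group. In a formula for coordinate $i$, the symbol $\sigma$ denotes the sign of its group. Given the signs, draw independently for all $i$

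$$\mu_i\sim N(0,I_3-\Gamma_\sigma),\qquad s_i\sim N(0,I_n-\mathbf 1\mathbf 1^\top/n).$$

In particular, the $n$ entries of $s_i$ sum to zero. The signs, the $\mu_i$, and the $s_i$ specify the instance.

To sample an initial state, draw a type $\omega$ uniformly from $\{1,\dots,n\}$ and independent vectors $\zeta_i\sim N(0,\Gamma_\sigma)$. Set

$$X_i=\mu_i+\sqrt n\,\big(\zeta_i+s_i(\omega)\,w_\sigma\big)\in\mathbb R^3 .$$

Define $y$ and the $q_j$ coordinatewise by

$$y_i=e_1^\top X_i,\qquad(q_1)_i=(a_--e_1)^\top X_i,\qquad(q_{l+1})_i=\mathbf 1\{i\in\text{group }l\}\,(a_+-a_-)^\top X_i .$$

Then $g_i=e_1^\top\mu_i$ and $\Sigma=(n/2)I_d$.

Let $\alpha^\dagger$ have weights $\beta_1=1$ and $\beta_{l+1}=\mathbf 1\{\sigma_l=+1\}$. Its batch average $H$ has coordinates $H_i=a_\sigma^\top\bar X_i$, where a bar now denotes the average over the $n$ trajectories.

We reveal all the vectors $X_i^{(j)}$ and types $\omega_j$, for $j\le n$, to the estimator. This can only help it.

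**Step 3: the comparator is the posterior mean given the signs.** Condition on the signs and put $W_i=\mu_i+\sqrt n\,\bar\zeta_i$. Then $W_i\sim N(0,I_3)$ and $\operatorname{Cov}(W_i,g_i)=a_\sigma$. Since $a_\sigma^\top w_\sigma=0$, we have $H_i=a_\sigma^\top W_i$.

Thus $g_i-H_i$ is a centered Gaussian independent of $W_i$, with variance $\frac12-\|a_\sigma\|^2\le\frac14$. Summing over $i$ proves the first claim.

Both $g_i-H_i$ and $W_i$ are functions of $(\mu_i,\bar\zeta_i)$. This pair is independent of the deviations $\zeta_i^{(j)}-\bar\zeta_i$, the vector $s_i$, the types, and the variables of all other coordinates, taken together. These quantities and $W_i$ determine the data. Therefore $\mathbb E[g\mid\text{data},\text{signs}]=H$.

We may assume that $\widehat g$ has finite Bayes risk. Orthogonality then gives

$$\mathbb E\|\widehat g-g\|^2=\mathbb E\,\mathrm{MSE}_n(\alpha^\dagger)+\mathbb E\|\widehat g-H\|^2.\tag{12}$$

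**Step 4: the signs are hidden when all types appear.** The $n$ types are distinct with probability $n!/n^n$, independently of the instance. Condition on any such sequence of types. The $s_i$ terms cancel in the average, so $\bar X_i=W_i$.

Apply to $(X_i^{(1)},\dots,X_i^{(n)})$ an orthogonal $n\times n$ matrix with first row $\mathbf 1^\top/\sqrt n$. The output consists of $\sqrt n\,W_i$ and $n-1$ contrasts. The permuted vector $(s_i(\omega_j))_j$ still has covariance $I_n-\mathbf 1\mathbf 1^\top/n$. Given $\sigma$, the contrasts are therefore i.i.d. $N(0,nC_\sigma)$ and independent of $W_i$. The law of $W_i$ does not depend on $\sigma$.

Fix a group $l$. Condition also on its vectors $W_i$ and on the data of the other groups. The sign $\sigma_l$ is still uniform, and the remaining data are $p(n-1)$ contrasts. By (11), their two possible laws have divergence at most $pn\eta^6/64=1/64$. By Pinsker's inequality, their densities $f_\pm$ satisfy $\int\min(f_+,f_-)\ge1/2$.

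The two possible values $H^\pm$ of $H$ on this group are now fixed, and

$$\|H^+-H^-\|^2=2^{-10}\eta^4\sum_{i\in\text{group }l}(e_3^\top W_i)^2 .$$

Every vector $x$ satisfies $\|x-H^+\|^2+\|x-H^-\|^2\ge\frac12\|H^+-H^-\|^2$. The conditional expected squared distance from $\widehat g$ to $H$ on this group is thus at least

$$\tfrac14\|H^+-H^-\|^2\int\min(f_+,f_-)\ \ge\ \tfrac18\|H^+-H^-\|^2 .$$

The right side has expectation $2^{-13}\eta^4p=2^{-13}n^{-2/3}p^{1/3}$. Summing over the groups and multiplying by $n!/n^n$ gives

$$\mathbb E\|\widehat g-H\|^2\ge(k-1)\,c_n\,p^{1/3}.$$

Together with (12), this proves the second claim. □

### C.4 Optimality of the exponents

*Proof of Theorem 3.3.1(b).* If $\epsilon>c_n$, the claimed bound is below $1/2$ and follows from part (a).

Otherwise, apply Lemma C.3.1 with $p=\lceil(c_n/\epsilon)^{3/2}\rceil\le2(c_n/\epsilon)^{3/2}$. Since $\mathrm{MSE}_n^\star\le\mathrm{MSE}_n(\alpha^\dagger)$, the prior average of the numerator is at least

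$$(k-1)\Big(c_np^{1/3}-\frac{\epsilon p}4\Big)\ge(k-1)\,\frac{c_n^{3/2}}{2\sqrt\epsilon}.$$

The denominator is the same on all these instances and satisfies $\Lambda_k/n\le k/2\le k-1$. The supremum is at least the prior average. □

*Proof of Corollary 3.3.2.* For the upper bound, recall that $0\in\mathcal W$. We may therefore restrict attention to rules with $\|b(\alpha)\|^2\le\mathrm{MSE}_n(\alpha)\le\operatorname{tr}\Sigma/n$. With $\kappa=\rho^{1/3}/2$, inequality (3) bounds the relative excess error by

$$\frac{\kappa^2}{1-\kappa^2}+\frac{(1+\kappa)^2}\kappa\,\rho\le\Big(\frac13+\frac92\Big)\rho^{2/3}\le5\rho^{2/3}.$$

For the lower bound, apply Lemma C.3.1 with $p=\lceil2/\rho\rceil\le3/\rho$. Its instances are admissible, because $\Lambda_k/\operatorname{tr}\Sigma\le k/(p(k-1))\le\rho$. They have $\operatorname{tr}\Sigma/n=p(k-1)/2$. The prior average of the relative excess error is therefore at least $2c_np^{-2/3}\ge\frac12c_n\rho^{2/3}$. □
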